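# Honest uncertainty quantification for communities in semi-random planted bi-section models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a confidence set for the communities of a graph can be when the planted bi-section model is not trusted to be exact. In the semi-random model, edges may be added within communities and deleted between them. Estimators still attain the optimal misclassification rate $e^{-(1+o(1))I}$ in that model, but we show that honest confidence sets do not. Their optimal relative radius is $e^{-(1+o(1))J}$ for an explicit Chernoff exponent $J$, which is roughly $I/4$ when nothing is known about the edge probabilities. The lower bound holds even if the observed graph is an unperturbed planted bi-section. Semidefinite programming attains it, with guaranteed coverage at every graph size. In particular, certification of exact recovery has its own sharp threshold, strictly above the recovery threshold. The loss disappears if the edges are known to be independent. A similar dichotomy holds at bounded degrees.

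## 1. Community detection and honest confidence sets

Community detection asks for the hidden groups of a network, given only its edges. The standard test case is the stochastic block model (Holland et al., 1983), and within it the planted bi-section model. There, $N=2n$ vertices form two communities of size $n$. Edges occur independently, with probability $p$ within communities and $q<p$ between them. See Abbe (2018) for a survey.

Point estimation in this model is well understood. For $p=a/n$ and $q=b/n$, one can beat random guessing if and only if
$$(a-b)^2>a+b \tag{1}$$
(Massoulié, 2014; Mossel et al., 2015, 2018; Bordenave et al., 2018). For $p=a\log n/n$ and $q=b\log n/n$, the threshold for exact recovery is
$$(\sqrt a-\sqrt b)^2=1 \tag{2}$$
(Abbe et al., 2016; Mossel et al., 2016). In between, the optimal fraction of misclassified vertices is $e^{-(1+o(1))I}$ as $I\to\infty$ (Zhang and Zhou, 2016), where
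$$I=-2n\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big).$$

The last two results do not need the model to be exact. In the semi-random model of Feige and Kilian (2001), an adversary sees the graph, then adds edges within communities and deletes edges between them. This allows arbitrary heterogeneity and dependence, provided they reinforce the communities. Such changes can shift the threshold (1) (Moitra et al., 2016). But a semidefinite program that knows neither $p$ nor $q$ still attains (2) and the exponent $I$ (Hajek et al., 2016; Fei and Chen, 2020).

Much less is known about reporting the error of such an estimate. Kleijn and van Waaij (2018) turned credible sets for the bi-section, or enlargements of them, into confidence sets. Later work covers unknown community sizes and an unknown number of communities (Kleijn and van Waaij, 2021; van Waaij and Kleijn, 2020). These guarantees assume that the graph follows a block model exactly. The first paper points out that its model is stylized, and suggests that non-Bayesian constructions may be out of reach. Convex certificates such as those of Meilă (2018) address a different target, the optimal partition of the observed data.

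Following Li (1989) and Robins and van der Vaart (2006), we ask for confidence sets that are *honest*, meaning valid over a large model, and as small as possible when the signal happens to be strong. Honesty is known to have a price in nonparametric problems and under Huber contamination (Luo and Gao, 2024; Diakonikolas et al., 2026). To our knowledge, the price has not been determined for communities.

Our main result determines it in the semi-random model. The optimal radius is $Ne^{-(1+o(1))J}$, where $J$ is the Chernoff information between two laws for the edges of a vertex: the true law, and the weakest admissible law with the label reversed (Theorems 4.1 and 4.2). For logarithmic degrees and unknown edge probabilities, an honest confidence set can shrink to a single bi-section above the threshold
$$j(a,b):=\max_{0<t\le1}\;t\Big(a+b-2\Big(\frac{a^t+b^t}{2}\Big)^{1/t}\Big)=1, \tag{3}$$
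and cannot below it. Between (2) and (3), every label can be found, but no honest procedure can confirm this.

We also identify the cause of the loss. If coverage is required only for graphs with independent edges, the exponent $I$ is attainable (Theorem 4.3). Under independence, informative confidence balls exist down to (1) (Theorem 5.2). In the semi-random model with large degrees, they need at least about four times that signal-to-noise ratio (Theorem 5.1).

Section 2 introduces models, exponents and tests. Section 3 constructs the centre of our confidence balls. Sections 4 and 5 treat diverging and bounded signal, and Section 6 concludes. Appendix A collects notation and standard tools.

## 2. Semi-random bi-section models, exponents and tests

### 2.1 Models and honest confidence sets

Let $V=\{1,\dots,N\}$ with $n\ge2$. A bi-section is a vector $\theta\in\{\pm1\}^V$ with zero sum, identified with $-\theta$. The set of bi-sections is $\Theta$. For sign vectors, $h(\theta,\eta)=n-|\theta\cdot\eta|/2$ is the Hamming distance up to sign. Diameters and balls $B(\eta,r)\subset\Theta$ refer to $h$.

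We identify graphs with adjacency matrices and write $P_{\theta,p,q}$ for the planted bi-section law. We write $x\succeq_\theta g$ if $\theta_i\theta_j(x_{ij}-g_{ij})\ge0$ for all $i,j$.

**Definition 2.1.** Fix a *baseline* $(p_0,q_0)\in[0,1]^2$.

- $\mathcal S_\theta(p_0,q_0)$ consists of the laws of graphs $X$ that can be coupled with $G\sim P_{\theta,p_0,q_0}$ so that $X\succeq_\theta G$.
- $\mathcal I_\theta(p_0,q_0)\subset\mathcal S_\theta(p_0,q_0)$ consists of the laws with independent edges whose probabilities $P_{ij}$ are at least $p_0$ within communities and at most $q_0$ between them.
- $\mathcal S_\theta$ and $\mathcal I_\theta$ are the unions of these classes over $p_0\ge q_0$, or equivalently over $p_0=q_0=\rho\in[0,1]$.

**Definition 2.2.** A possibly randomized set $C(X)\subset\Theta$ is *honest at level $1-\alpha$ over $\mathcal S$* if $P(\theta\in C(X))\ge1-\alpha$ for all $\theta$ and all $P\in\mathcal S_\theta$. Honesty over the other classes is defined in the same way.

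For fixed $n$, worst-case coverage is continuous in the baseline. Nothing would therefore change if we required $p_0>q_0$ in the definition of $\mathcal S_\theta$.

All parameters may depend on $n$. Asymptotic statements in Sections 2–4 assume that, for a fixed $c>0$,
$$cp\le q<p\le1-c,\qquad s:=\frac{n(p-q)^2}{p}\to\infty. \tag{A}$$
This is the setting of Fei and Chen (2020). It includes dense graphs and degrees that diverge arbitrarily slowly.

We write $Y=\tilde O(r)$ if $P(|Y|>e^{\varepsilon s}r)\to0$ for every $\varepsilon>0$, uniformly over the laws considered. By Markov's inequality, this holds whenever $\mathbb E|Y|\le e^{o(s)}r$.

### 2.2 The exponents

Put $c_t(a,b)=-\log\big(a^tb^{1-t}+(1-a)^t(1-b)^{1-t}\big)$. Call a baseline *weaker* than $(p,q)$ if $q\le q_0\le p_0\le p$. For such baselines define
$$J(p_0,q_0)=n\max_{0\le t\le1}\big\{c_t(p,q_0)+c_t(q,p_0)\big\},\qquad J_*=\min_{q\le\rho\le p}J(\rho,\rho). \tag{4}$$
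By symmetry and concavity in $t$, we have $J(p,q)=I$. Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli laws.

**Lemma 2.3.** *Uniformly over weaker baselines, with $J=J(p_0,q_0)$:*

1. *$s\lesssim J\le I\lesssim s$, and the maximizing $t$ is bounded away from $0$ and $1$.*
2. *$J$ is Lipschitz in the baseline, with constant $O(s/(p-q))$.*
3. *There are $x,y$ with $q\le y\le x\le p$ and*
$$\mathrm{kl}(x,p)+\mathrm{kl}(y,q)=\mathrm{kl}(x,q_0)+\mathrm{kl}(y,p_0)=J/n.$$

*Proof.* Let $\varphi(t)=n\{c_t(p,q_0)+c_t(q,p_0)\}$, and define $x_t,y_t$ by
$$\operatorname{logit}x_t=t\operatorname{logit}p+(1-t)\operatorname{logit}q_0,\qquad \operatorname{logit}y_t=t\operatorname{logit}q+(1-t)\operatorname{logit}p_0.$$
Then $\varphi(0)=\varphi(1)=0$, and
$$-\varphi''(t)/n=x_t(1-x_t)(\operatorname{logit}p-\operatorname{logit}q_0)^2+y_t(1-y_t)(\operatorname{logit}p_0-\operatorname{logit}q)^2 .$$
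Since $(p-q_0)+(p_0-q)\ge p-q$, we get $-\varphi''\asymp s$ and $\varphi(t)\asymp st(1-t)$. For $a,b\in[q,p]$, the derivative $\partial_bc_t(a,b)$ has the sign of $b-a$ and is $O(|a-b|/p)$. This proves 1 and 2.

Direct calculation gives
$$n\{\mathrm{kl}(x_t,p)+\mathrm{kl}(y_t,q)\}=\varphi+(1-t)\varphi',\qquad n\{\mathrm{kl}(x_t,q_0)+\mathrm{kl}(y_t,p_0)\}=\varphi-t\varphi'.$$
At the maximizer, these are the identities in 3. If $x<y$, the segment from $(p,q)$ to $(x,y)$ has an interior point $(z,z)$. Convexity then gives $J/n>\mathrm{kl}(z,p)+\mathrm{kl}(z,q)\ge2c_{1/2}(p,q)=I/n$, contradicting 1. ∎

If $p/q\to1$, the formula for $\varphi''$ yields
$$J(p_0,q_0)\sim\frac{n\{(p-q_0)^2+(p_0-q)^2\}}{8p(1-p)},\qquad J_*\sim\frac I4. \tag{5}$$

### 2.3 Tests on blocks of the graph

For any baseline and $u,v\ge0$, define the scores
$$\omega(x,+1)=ux-\log(1-q_0+q_0e^u),\qquad \omega(x,-1)=-vx-\log(1-p_0+p_0e^{-v}).$$
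The first is evidence that a pair does not lie between communities. The second is evidence that it does not lie within one. For $1\le k\le N$, put
$$\Lambda_k=\log\frac{4eN}{\alpha k},\qquad \operatorname{pen}(k)=k(\Lambda_k+2\log\Lambda_k).$$

**Lemma 2.4.** *Under any law in $\mathcal S_\theta(p_0,q_0)$, with probability at least $1-\alpha$,*
$$\sum_{i\in A,\,j\in B}\omega(X_{ij},-\theta_i\theta_j)\le\operatorname{pen}(N-|B|)$$
*for all $u,v\ge0$ and all disjoint $A,B\subset V$ with $A\ne\varnothing$.*

*Proof.* Replacing $X$ by the baseline graph $G$ can only increase each summand. For fixed $A,B$, the supremum over $u,v$ is then a sum of two independent variables. By Chernoff's bound, each exceeds $z$ with probability at most $e^{-z}$. Their sum therefore exceeds $z$ with probability at most $(1+z)e^{-z}$.

At most $(2eN/k)^k$ pairs $(A,B)$ have $N-|B|=k$. Put $\lambda=\Lambda_k+2\log\Lambda_k$. Since $\Lambda_k\ge\log4e$, we have $1+\lambda\le\Lambda_k^2$, and so $(1+k\lambda)e^{-k\lambda}\le e^{-k\Lambda_k}$. The total failure probability is at most $\sum_{k\ge1}(\alpha/2)^k\le\alpha$. ∎

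## 3. Recovery of communities by semidefinite programming

Let $\mathcal Z$ be the set of positive semidefinite $N\times N$ matrices with unit diagonal and $Z\mathbf1=0$. Let $\hat Z$ maximize $\langle X,Z\rangle$ over $\mathcal Z$, and choose a vertex $o$ maximizing $\sum_i|\hat Z_{oi}|$. Define
$$\eta_i=\operatorname{sign}\hat Z_{oi},\qquad D=\{i:|\hat Z_{oi}|<3/4\},\qquad V'=V\setminus D .$$
Let $\hat\theta$ be a bi-section nearest to $\eta$. Then $h(\hat\theta,\theta)\le2h(\eta,\theta)$ for every $\theta\in\Theta$.

For the true $\theta$, put $T=\{i\in V':\eta_i\ne\theta_i\}$, with the sign of $\theta$ chosen so that $|T|\le|V'|/2$. The first bound below is essentially the theorem of Fei and Chen (2020). We give a proof because we also need the second, which limits the adversary's changes at misclassified vertices.

**Lemma 3.1.** *If $X\succeq_\theta G\sim P_{\theta,p,q}$, then*
$$|D|+|T|=\tilde O(Ne^{-I}),\qquad \sum_{i\in T,\,j\in V'\setminus T}|X_{ij}-G_{ij}|=\tilde O\big(\sqrt{np}\,Ne^{-I}\big).$$

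*Proof.* By Lemma A.1, with high probability,
$$G=\bar P+R+F,\qquad \|R\|\le\kappa:=C\sqrt{np},\qquad\|F\|_1\le Ne^{-I}, \tag{6}$$
where $\bar P=\frac{p+q}2\mathbf1\mathbf1^{\mathsf T}+\frac{p-q}2\theta\theta^{\mathsf T}$.

Let $M_i=\theta_i(G\theta)_i$ be the *margin* of $i$. Put $\beta=(\operatorname{logit}p-\operatorname{logit}q)/2\asymp\sqrt{s/(np)}$. The binomial generating function gives
$$\mathbb Ee^{-\beta M_i}\lesssim e^{-I}. \tag{7}$$
Since $z_+\le e^{\beta z}/\beta$ and $\beta\kappa\asymp\sqrt s$, it follows that $\sum_i(2\kappa-M_i)_+=\tilde O(\kappa Ne^{-I})$.

For any symmetric matrix $\Omega$ and vectors $y_i$,
$$\sum_{i<j}\Omega_{ij}\|y_i-y_j\|^2=\sum_i(\Omega\mathbf1)_i\|y_i\|^2-\sum_{i,j}\Omega_{ij}\,y_i\cdot y_j. \tag{8}$$
Write $\hat Z_{ij}=z_i\cdot z_j$, and let $y_i$ be the vectors $\theta_iz_i$ centred at their mean. Then $\|y_i\|\le2$ and $\sum y_i=\sum\theta_iy_i=0$. Moreover,
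$$\mathcal E:=\sum_i\|y_i\|^2=N^{-1}\sum_{i,j}(1-\theta_i\theta_j\hat Z_{ij}).$$
Apply (8) with $\Omega_{ij}=G_{ij}\theta_i\theta_j$. The matrix $\bar P$ contributes nothing to the last sum in (8), so
$$\langle G,\theta\theta^{\mathsf T}-\hat Z\rangle\ge\kappa\mathcal E-4\sum_i(2\kappa-M_i)_+-4\|F\|_1 .$$
By optimality, $\langle X,\theta\theta^{\mathsf T}-\hat Z\rangle\le0$. Since $X\succeq_\theta G$, we conclude that
$$\sum_{i,j}|X_{ij}-G_{ij}|\,(1-\theta_i\theta_j\hat Z_{ij})+\kappa\mathcal E=\tilde O(\kappa Ne^{-I}). \tag{9}$$

The choice of $o$ gives $\sum_i(1-|\hat Z_{oi}|)\le\mathcal E$, so $|D|\le4\mathcal E$. For $i\in V'$, the vector $\eta_iz_i$ is within $45^\circ$ of $z_o$. Hence $\theta_i\theta_j\hat Z_{ij}\le0$ for $i\in T$ and $j\in V'\setminus T$. This gives $|T||V'|\le N\mathcal E$, and both assertions follow from (9). ∎

## 4. Uncertainty quantification for community structure

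### 4.1 A lower bound for all honest confidence sets

Write $\bar P_{p,q}=|\Theta|^{-1}\sum_\theta P_{\theta,p,q}$. A lower bound under this mixture holds for some $\theta$. It holds for every $\theta$ if the procedure commutes with relabelling of the vertices.

**Theorem 4.1.** *Assume (A), and suppose that one of the following holds.*

1. *$C$ is honest at level $1-\alpha$ over $\mathcal S(p_0,q_0)$, for a weaker baseline with $\min(p-p_0,\,q_0-q)\gg\sqrt{p/n}$. Put $J=J(p_0,q_0)$.*
2. *$C$ is honest at level $1-\alpha$ over $\mathcal S$. Put $J=J_*$.*
3. *$C$ has coverage at least $1-\alpha$ under every $P_{\theta,p,q}$. Put $J=I$.*

*Fix $\varepsilon>0$ and suppose that $r=Ne^{-(1+\varepsilon)J}\ge1$. Then*
$$\bar P_{p,q}\big(\operatorname{diam}C(X)>r\big)\ge1-2\alpha-o(1).$$

We construct an adversary that keeps some misleading vertices of the baseline graph and strengthens all the others. The resulting graph has *exactly* the planted law for a different bi-section.

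*Proof.* Steps 1–5 treat case 1. Fix $\theta$, and note that $r\ge1$ forces $s=O(\log n)$.

*Step 1: profiles.* Choose a pool $U$ with $m=\lfloor n/s\rfloor$ vertices from each community, and put $n'=n-m$. The *profile* $(w,b)$ of $i\in U$ counts its neighbours outside $U$ in its own and in the other community. Profiles are independent. Their laws under the baseline and under $(p,q)$ are
$$Q_0=\mathrm{Bin}(n',p_0)\otimes\mathrm{Bin}(n',q_0),\qquad Q_1=\mathrm{Bin}(n',p)\otimes\mathrm{Bin}(n',q).$$
Write $(w,b)\preceq(w',b')$ if $w\le w'$ and $b\ge b'$. Call $(b,w)$ the *mirror image* of $(w,b)$.

Take $x,y$ from Lemma 2.3, let $\Delta=s^{-1/4}(p-q)$, and define
$$A_0=\{w\le n'(y-\Delta),\ b\ge n'(x+\Delta)\},\qquad A_1=[n'(y-\Delta),\,n'(x+\Delta)]^2 .$$
Every point of $A_0$ precedes every point of $A_1$, and $A_1$ is closed under mirroring.

Since $\Delta\gg\sqrt{p/n}$, Chebyshev's inequality shows that $A_1$ has probability $1-o(1)$ under binomial rates $(x,y)$. The same holds for $A_0$ under rates $(y-2\Delta,x+2\Delta)$. These two laws have divergence at most $J+o(s)$ from $Q_1$ and $Q_0$, respectively. By (A.1),
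$$\gamma:=\tfrac14\min\{Q_0(A_0),Q_1(A_1)\}\ge e^{-J-o(s)}.$$

*Step 2: a monotone coupling of the remainders.* For $k=0,1$, define $Q_k'$ by $Q_k=\gamma Q_k(\cdot\mid A_k)+(1-\gamma)Q_k'$. We claim that $Q_1'$ stochastically dominates $Q_0'$ for large $n$.

Let $(W_k,B_k)\sim Q_k$ be independent. By monotonicity of likelihood ratios, $P(W_1\le z)/P(W_0\le z)$ increases in $z$, and $P(W_0>z)/P(W_1>z)$ decreases. Both ratios are at most one. Both tend to zero at $z=n'(p_0+p)/2$, because $p-p_0\gg\sqrt{p/n}$. Hence, for large $n$ and all $z$,
$$P(W_0>z)P(W_1\le z)\le\tfrac12P(W_0\le z)P(W_1>z).$$
The same inequality holds for $-B_0,-B_1$.

Let $f$ be the indicator of a down-set $E$, and put
$$\delta_1=f(W_0,B_0)-f(W_1,B_0),\qquad\delta_2=f(W_1,B_0)-f(W_1,B_1).$$
Conditioning on $B_0$, respectively $W_1$, gives $\mathbb E\delta_k\ge\frac12P(\delta_k=1)$. Therefore
$$Q_0(E)-Q_1(E)\ge\tfrac12P(\delta_1+\delta_2=1)=\tfrac12Q_0(E)Q_1(E^c).$$
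In particular $Q_0(E)+Q_1(E^c)\ge1$, so the larger of these two probabilities is at least $1/2$. Consequently,
$$
\begin{aligned}
Q_0(E)-Q_1(E)&\ge\tfrac14\min\{Q_0(E),Q_1(E^c)\}\\
&\ge\gamma\min\{Q_0(E\mid A_0),Q_1(E^c\mid A_1)\}\\
&\ge\gamma\{Q_0(E\mid A_0)-Q_1(E\mid A_1)\}.
\end{aligned}
$$
Thus $Q_0'(E)\ge Q_1'(E)$, and Strassen's theorem provides a monotone coupling.

Now *mark* each vertex of $U$ independently with probability $\gamma$. Independently for each $i\in U$, draw two profiles $\zeta_i^0\preceq\zeta_i^1$. Use $Q_0(\cdot\mid A_0)\otimes Q_1(\cdot\mid A_1)$ if $i$ is marked, and the monotone coupling otherwise. Then $\zeta_i^k\sim Q_k$.

*Step 3: exchanging marked vertices.* On the pairs inside $U$ and the pairs inside $V\setminus U$, draw graphs $H^1\succeq_\theta H^0$, independently of the marks and profiles. Here $H^1$ has parameters $(p,q)$ and $H^0$ has parameters $(p_0,q_0)$. Let $H_0$ be the restriction of $H^1$ to $U$, and let $\nu$ be its law.

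Using only the marks, form a maximal collection of disjoint pairs of marked vertices from opposite communities. Let $\tau_1,\dots,\tau_K$ be the corresponding transpositions. With independent uniform variables $\xi_l\in[0,1]$, perform the Metropolis steps
$$H_l=\begin{cases}\tau_lH_{l-1}&\text{if }\log\xi_l\le L_l:=\log\dfrac{\nu(\tau_lH_{l-1})}{\nu(H_{l-1})},\\[2mm] H_{l-1}&\text{otherwise.}\end{cases}$$
Given the marks and profiles, every $H_l$ has law $\nu$. Let $\pi$ be the product of the accepted transpositions, so that $H_K=\pi H_0$.

For each $i\in U$, choose independent uniform orderings of the two communities outside $U$. We realize a profile by joining $i$ to initial segments of these orderings. Define two graphs:

- $G$ consists of $H^0$ and the profiles $\zeta^0_i$.
- $X$ consists of $H^1$ and the following profiles. Vertex $i$ receives $\zeta_i^1$ if $\pi(i)=i$, and the mirror image of $\zeta^1_{\pi(i)}$ otherwise.

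Then $G\sim P_{\theta,p_0,q_0}$. Each marked vertex has its $G$-profile in $A_0$ and its $X$-profile in $A_1$, so $X\succeq_\theta G$.

The relabelled graph $\pi X$ has pool graph $H_K$, profiles $\zeta_i^1$, and the graph $H^1$ outside $U$. These three parts are independent. Given them, the neighbour sets are independent and uniform, since $\pi$ does not depend on the orderings. Hence
$$\pi X\sim P_{\theta,p,q}. \tag{10}$$

*Step 4: many exchanges are accepted.* Since $r\ge1$, we have $m\gamma e^{-\sqrt s}\to\infty$. In particular, $K\ge m\gamma/2$ with high probability.

A transposition changes at most $4m$ edge probabilities in the pool, each at divergence $O(s/n)$. Given the marks, therefore, $-\mathbb EL_l=O(1)$. Also $\mathbb Ee^{L_l}=1$, so $\mathbb E|L_l|=O(1)$ and $P(L_l<-\sqrt s)=O(s^{-1/2})$.

With high probability, at least $\frac34Ke^{-\sqrt s}$ indices satisfy $\log\xi_l\le-\sqrt s$. Since $\xi_l$ is independent of $L_l$, the expected number of these that are rejected is $o(Ke^{-\sqrt s})$. Thus, with high probability,
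$$h(\theta,\pi\theta)\ge Ke^{-\sqrt s}\ge Ne^{-J-o(s)}>r.$$

*Step 5: conclusion.* Let $\Sigma$ be an independent uniform permutation of $V$. Given $\Sigma$, the law of $\Sigma X$ belongs to $\mathcal S_{\Sigma\theta}(p_0,q_0)$.

The permutation $\Sigma'=\Sigma\pi$ is also uniform and independent of $(\pi,X)$, and $\Sigma X=\Sigma'(\pi X)$. By (10), given $\Sigma'$, the law of $\Sigma X$ is $P_{\Sigma'\theta,p,q}$. This law belongs to $\mathcal S_{\Sigma'\theta}(p_0,q_0)$.

So $\Sigma X\sim\bar P_{p,q}$, and $C(\Sigma X)$ contains both $\Sigma\theta$ and $\Sigma'\theta$ with probability at least $1-2\alpha$. Their distance is $h(\theta,\pi\theta)$, which proves case 1.

*Case 2.* Move the minimizing $\rho$ in (4) by at most $\Delta$ into $[q+\Delta,p-\Delta]$. This changes $J(\rho,\rho)$ by $o(s)$, and the construction above applies.

*Case 3.* Take $(p_0,q_0)=(p,q)$ in Step 1 and put $\gamma=Q_1(A_0)\ge e^{-I-o(s)}$. Give marked vertices the law $Q_*$ obtained by averaging $Q_1(\cdot\mid A_0)$ with its mirror image. Since $Q_1(w,b)\le Q_1(b,w)$ for $w\le b$, we have $\gamma Q_*\le Q_1$. Give unmarked vertices the normalized remainder, and construct $X$ and $\pi$ as before. Mirror invariance of $Q_*$ shows that both $X$ and $\pi X$ have law $P_{\theta,p,q}$. Steps 4 and 5 finish the proof. ∎

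### 4.2 Optimal confidence balls in the semi-random model

Take $\eta,D,V',\hat\theta$ from Section 3. For $Z\in\mathcal Z$, put $g_{ij}=(1-\eta_i\eta_jZ_{ij})/2$. Call an integer $1\le k\le|V'|/2$ *feasible* for a baseline if some $Z\in\mathcal Z$ satisfies
$$\sum g_{ij}=k(|V'|-k),\qquad\sum g_{ij}\,\omega(X_{ij},\eta_i\eta_j)\le\operatorname{pen}(k+|D|) \tag{11}$$
for all $u,v\in\{0,\frac1n,\frac2n,\dots,n\}$. Both sums run over $i<j$ in $V'$.

Let $\hat k$ be the largest feasible integer, or $0$ if there is none. Define
$$\hat r(p_0,q_0)=2(\hat k+|D|),\qquad\hat r_*=\max_{0\le l<n}\hat r\Big(\frac ln,\frac{l+1}n\Big).$$
These radii are computed by solving polynomially many semidefinite programs. Neither uses $p$ or $q$.

**Theorem 4.2.**

1. *For every $n\ge2$ and $0<\alpha<1$, the ball $B(\hat\theta,\hat r(p_0,q_0))$ is honest at level $1-\alpha$ over $\mathcal S(p_0,q_0)$. The ball $B(\hat\theta,\hat r_*)$ is honest at that level over $\mathcal S$.*
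2. *Assume (A) and $\log(1/\alpha)=o(s)$. Uniformly over $\theta$, all laws in $\mathcal S_\theta(p,q)$ and all weaker baselines,*
$$\hat r(p_0,q_0)=\tilde O\big(Ne^{-J(p_0,q_0)}\big),\qquad\hat r_*=\tilde O\big(Ne^{-J_*}\big).$$

*Proof of 1.* For $Z=\theta\theta^{\mathsf T}$, the weights $g_{ij}$ indicate the pairs between $T$ and $V'\setminus T$. On these pairs $\eta_i\eta_j=-\theta_i\theta_j$. On the event of Lemma 2.4, $|T|$ is therefore zero or feasible, and $h(\hat\theta,\theta)\le2(|T|+|D|)\le\hat r$. For $\hat r_*$, note that $\mathcal S_\theta(\rho,\rho)\subset\mathcal S_\theta(l/n,(l+1)/n)$ when $l\le n\rho\le l+1$.

*Proof of 2.* Let $X\succeq_\theta G\sim P_{\theta,p,q}$. Fix a weaker baseline and put $J=J(p_0,q_0)$, $r=Ne^{-J}$ and $d=|D|+|T|$. By Lemma 3.1, $d=\tilde O(r)$. In particular, $s^2d/n\to0$ in probability.

*Step 1: choice of scores.* With $t$ the maximizer in (4), take
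$$u=t(\operatorname{logit}p-\operatorname{logit}q_0),\qquad v=t(\operatorname{logit}p_0-\operatorname{logit}q).$$
We round these to the grid in Step 4. They satisfy $u+v\lesssim(p-q)/p$. Hence $(u+v)\sqrt{np}\lesssim\sqrt s$, and $|\omega(z,\pm1)|\lesssim s/n$ for $z\in[q,p]$.

Let $f_a$ be the Bernoulli$(a)$ mass function. On $\{0,1\}$,
$$\omega(\cdot,+1)=t\log\frac{f_p}{f_{q_0}}+c_t(p,q_0),\qquad\omega(\cdot,-1)=t\log\frac{f_q}{f_{p_0}}+c_t(q,p_0).$$
Put $S_i^\pm=\sum_{j\in V}\omega(G_{ij},\pm\theta_i\theta_j)$. Replacing $G_{ii}$ by an independent Bernoulli$(p)$ variable changes these sums by $O(1)$. After that replacement,
$$\mathbb E\exp\Big(-\frac{1-t}t(S_i^+-J)\Big)=e^{-J}.$$
Thus $\mathbb E(J-S_i^+)_+\lesssim e^{-J}$.

The sum $S_i^-$ has bounded independent terms, and its mean and variance are $O(s)$. So $\mathbb Ee^{-S_i^-}\le e^{O(s)}$, and $\mathbb E(-Cs-S_i^-)_+\le e^{-J}$ for a large constant $C$. Together with $|T|=\tilde O(r)$, this gives
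$$\sum_{i\in V}(J-S_i^+)_++\sum_{i\in T}(J-S_i^-)_+=\tilde O(r). \tag{12}$$

*Step 2: row sums.* Let $\chi,\psi$ be arbitrary sign vectors. The function $\omega(\cdot,\chi_i\psi_j)$ is affine, with slope $\frac{u-v}2+\frac{u+v}2\chi_i\psi_j$. Hence (6) gives, simultaneously for all $\chi,\psi$,
$$\omega(G_{ij},\chi_i\psi_j)=\omega(\bar P_{ij},\chi_i\psi_j)+R'_{ij}+F'_{ij},\qquad\|R'\|\lesssim\sqrt s,\quad\|F'\|_1\lesssim r. \tag{13}$$
Define $\Omega_{ij}=\omega(G_{ij},\eta_i\eta_j)$ for $i,j\in V'$. Then
$$(\Omega\mathbf1)_i=S_i^{\theta_i\eta_i}-\sum_{j\in D\cup T}\omega(G_{ij},\eta_i\theta_j)+\sum_{j\in T}\omega(G_{ij},-\eta_i\theta_j).$$
By (13), each of the two corrections is a sum of three vectors. The first has entries $O(sd/n)$, the second has squared Euclidean norm $O(sd)$, and the third has $\ell_1$-norm $O(r)$. Apply $|z|\le1+z^2$ to the second and use (12). We obtain
$$\sum_{i\in V'}\big(J-C-(\Omega\mathbf1)_i\big)_+=\tilde O(r). \tag{14}$$

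*Step 3: the quadratic form.* Let $Z=(z_i\cdot z_j)\in\mathcal Z$ satisfy the equality in (11). Let $y_i$, for $i\in V'$, be the vectors $\eta_iz_i$ centred at their mean over $V'$. Then $g_{ij}=\|y_i-y_j\|^2/4$, and
$$\mu:=\tfrac14\sum\|y_i\|^2=k(1-k/|V'|).$$

Consider the matrix $\omega(\bar P_{ij},\eta_i\eta_j)$ on $V'$. Except on pairs between $T$ and $V'\setminus T$, it equals $b_1\mathbf1\mathbf1^{\mathsf T}+b_2\eta\eta^{\mathsf T}$ with $b_1,b_2=O(s/n)$. The difference has operator norm $O(\frac sn\sqrt{Nd})=o(1)$.

We have $\sum y_i=0$. Also $\|\sum_{V'}z_i\|\le|D|$ and $|\sum_{V'}\eta_i|\le|D|+2|T|$, so $\|\sum\eta_iy_i\|\le2d$. The two rank-one terms thus contribute $O(sd^2/n)=\tilde O(r)$ to $\sum\Omega_{ij}\,y_i\cdot y_j$. By (13), that whole sum is at most $C\sqrt s\,\mu+\tilde O(r)$. Combining this with (8) and (14),
$$\sum_{i<j}g_{ij}\Omega_{ij}\ge(J-C\sqrt s)\mu-\tilde O(r). \tag{15}$$
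The error term does not depend on $Z$ or $k$.

*Step 4: conclusion for one baseline.* Replace $G$ by $X$ in (15). Terms with $\eta_i\eta_j=\theta_i\theta_j$ do not decrease. By Lemma 3.1, the others lose at most $(u+v)\,\tilde O(\sqrt{np}\,r)=\tilde O(r)$ in total. Rounding $u,v$ to the grid changes each score by $O(1/n)$, and so changes the sum by $O(\mu)$. Every feasible $k$ therefore satisfies
$$(J-C\sqrt s)\,k(1-k/|V'|)\le\operatorname{pen}(k+|D|)+\tilde O(r). \tag{16}$$
Fix $\varepsilon>0$ and suppose that $k\ge e^{\varepsilon s}r$. With high probability, both $|D|$ and the last term in (16) are $o(k)$. Hence
$$J(1-k/|V'|)\le\log(N/k)+o(s).$$
If $k\ge N/s$, the left side is at least $J/2$ and the right side is $o(s)$. If $k<N/s$, the left side is at least $J-O(1)$ and the right side is at most $J-\varepsilon s+o(s)$. Both cases are impossible, so $\hat k=\tilde O(r)$.

*Step 5: all baselines.* Divide $[q,p]$ into $\lceil s\rceil$ equal intervals. Apply the argument above to $(\rho,\rho)$ at each endpoint $\rho$, now with $r=Ne^{-J_*}$. By Markov's inequality, (12) holds for these $O(s)$ baselines simultaneously.

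Moving a baseline by $O((p-q)/s)$, with $u,v$ fixed, changes each score by $O(1/n)$. Since $1/n\le(p-q)/s$, this covers every interval $[l/n,(l+1)/n]$ that meets $[q,p]$.

For an interval above $p$, use the values $u,v$ chosen for $\rho=p$. Then $u=0$, and the scores are nondecreasing in $p_0$. For an interval below $q$, use those chosen for $\rho=q$. Then $v=0$, and the scores are nonincreasing in $q_0$. So (16) holds with $J_*$ for all $l$, and $\hat r_*=\tilde O(Ne^{-J_*})$. ∎

Theorems 4.1 and 4.2 have the same exponent. By (5), when $p/q\to1$ and no baseline is known, the optimal relative radius is the *fourth root* of the optimal misclassification rate, to first order in the exponent.

### 4.3 Confidence balls for independent edges

The adversary of Theorem 4.1 creates many vertices that are clearly wrong, and few that are ambiguous. With independent edges this cannot happen, so the error can be bounded by counting ambiguous vertices.

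Compute $\hat r_*$ at level $1-\alpha/2$. Let $e(X)$ be the number of edges, and put
$$\ell=2\log(26/\alpha),\qquad\hat d=\frac{2e(X)+8\ell}{n-1},\qquad\tau=1+\ell+2\sqrt{\hat d\ell}.$$
For $\lambda\in\{1,\dots,N\}$, let $f(\lambda)$ be the minimum of $\|F\|_1$ over all decompositions
$$X=z\mathbf1\mathbf1^{\mathsf T}+E+R+F,\qquad z\in\mathbb R,\quad\hat r_*\|E\|_\infty\le\lambda,\quad\|R\|\le\lambda.$$
This is again a semidefinite program. Define
$$A(\lambda)=\{i:\hat\theta_i(X\hat\theta)_i\le\tau+7\lambda\},\qquad\tilde r=\min_\lambda\big\{4|A(\lambda)|+8f(\lambda)/\lambda\big\}.$$

**Theorem 4.3.**

1. *For every $n\ge2$ and $0<\alpha<1$, the ball $B(\hat\theta,\tilde r)$ is honest at level $1-\alpha$ over $\mathcal I$.*
2. *Assume (A) and $\log(1/\alpha)=o(s)$, and fix $L\ge1$. Then $\tilde r=\tilde O(Ne^{-I})$, uniformly over $\theta$ and all laws in $\mathcal I_\theta(p,q)$ with $\max_{i\ne j}|P_{ij}-p|\le L(p-q)$.*

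By case 3 of Theorem 4.1, this exponent cannot be improved even when the planted model is exact and $p,q$ are known.

*Proof.* Let the law of $X$ belong to $\mathcal I_\theta(\rho,\rho)$. Put $M_i=\theta_i(X\theta)_i$ and $\tau_0=1+\ell+2\sqrt{n\rho\ell}$.

*Step 1: most negative margins are small.* Let $M^\circ$ be the margin of a vertex when all edge probabilities equal $\rho$. Then $P(M^\circ\le0)\ge1/2$, and Bernstein's inequality gives $P(M^\circ<-\tau_0)\le e^{-\ell}$.

Both $M_i+n$ and $M^\circ+n$ are sums of $2n-1$ independent Bernoulli variables, and the success probabilities of the first are at least those of the second. Such sums have log-concave mass functions. They therefore increase in likelihood ratio order with each success probability. This order survives conditioning, a fact used for multiple testing by Zhao et al. (2019). Thus
$$P(M_i<-\tau_0)\le\epsilon\,P(M_i\le0),\qquad\epsilon=2e^{-\ell}.$$

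Let $Y=\#\{i:M_i\le0\}$, $Y'=\#\{i:M_i<-\tau_0\}$ and $\mu=\mathbb EY$. Each edge affects only two of the indicators in $Y$. Each nonconstant component of the Hoeffding decomposition of $Y$ thus comes from at most two indicators, and Cauchy–Schwarz gives $\operatorname{Var}Y\le2\mu$ (cf. Madiman and Barron, 2007). Hence
$$P(2Y'>Y)\le P(Y'>\mu/4)+P(Y'\ge1,\ Y<\mu/2)\le4\epsilon+\min(\epsilon\mu,8/\mu)\le4\epsilon+\sqrt{8\epsilon}.$$

Also, $e(X)$ dominates $\mathrm{Bin}(n(n-1),\rho)$, so Chernoff's bound gives $P(\hat d<n\rho)\le e^{-\ell}$. These failure probabilities sum to at most $13e^{-\ell/2}=\alpha/2$. So with probability at least $1-\alpha$, we have both $h:=h(\hat\theta,\theta)\le\hat r_*$ and
$$\#\{i:M_i<-\tau\}\le\#\{i:-\tau\le M_i\le0\}. \tag{17}$$

*Step 2: comparison with observed margins.* Align signs so that $w=\theta-\hat\theta$ has $h$ nonzero entries. These equal $\pm2$ and sum to zero. Consider a decomposition with $h\|E\|_\infty\le\lambda$ and $\|R\|\le\lambda$. It satisfies
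$$\|Ew\|_\infty\le2\lambda,\qquad\|Rw\|^2\le4\lambda^2h,\qquad\|Fw\|_1\le2\|F\|_1.$$
So $|(Xw)_i|\le7\lambda$ outside a set $W$ with
$$|W|\le h/4+2\|F\|_1/\lambda. \tag{18}$$
A misclassified vertex outside $W\cup A(\lambda)$ has $M_i<-\tau$. Every vertex with $|M_i|\le\tau$ lies in $W\cup A(\lambda)$. By (17), $h\le2|W|+2|A(\lambda)|$. With (18), this gives $h\le\tilde r$ and proves 1.

*Step 3: size.* Under the assumptions of 2, take $z=p$ and $E_{ij}=P_{ij}-p$ off the diagonal. Take $R,F$ from Lemma A.1, absorbing the diagonal into $R$.

By Lemma 3.1 and Theorem 4.2, $h=\tilde O(Ne^{-I})$, and $(h+\hat r_*)\|E\|_\infty\le\sqrt{np}$ with high probability. So $\lambda=\lceil C\sqrt{np}\rceil$ satisfies $f(\lambda)\le Ne^{-I}$, and (18) applies. Therefore
$$|A(\lambda)|\le|W|+\#\{i:M_i\le\tau+14\lambda\}.$$
With high probability, $\beta(\tau+14\lambda)\lesssim\sqrt{s\ell}=o(s)$. The margins dominate those under $P_{\theta,p,q}$, so (7) shows that the last count is $\tilde O(Ne^{-I})$. ∎

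### 4.4 Certification of exact recovery

Fix $0<\alpha<1/2$. We say that exact recovery can be *certified* over a class if there are confidence sets, honest at level $1-\alpha$ over that class, with $\min_\theta P_{\theta,p,q}(C(X)=\{\theta\})\to1$.

**Corollary 4.4.** *Let $p=a\log n/n$ and $q=b\log n/n$, with $a>b>0$ fixed.*

1. *Over $\mathcal I$, certification is possible if $(\sqrt a-\sqrt b)^2>1$ and impossible if $(\sqrt a-\sqrt b)^2<1$.*
2. *Over $\mathcal S$, certification is possible if $j(a,b)>1$ and impossible if $j(a,b)<1$. In the latter case, the optimal radius is $n^{1-j(a,b)+o(1)}$.*

*Moreover, $\frac14(\sqrt a-\sqrt b)^2\le j(a,b)\le\frac12(\sqrt a-\sqrt b)^2$.*

*Proof.* We have $I/\log n\to(\sqrt a-\sqrt b)^2$. Writing $\rho=z\log n/n$ in (4), we get $J_*/\log n\to\min_{b\le z\le a}\max_t\phi(t,z)$, where
$$\phi(t,z)=t(a+b)+2(1-t)z-(a^t+b^t)z^{1-t}.$$
This function is concave in $t$ and convex in $z$, so the minimum and maximum commute. The minimum over $z$ is attained at $z^t=(a^t+b^t)/2$, which gives $j(a,b)$. Now apply Theorems 4.1–4.3.

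Taking $t=1/2$ in (3) gives the lower bound on $j$. For the upper bound, take $\sqrt z=(\sqrt a+\sqrt b)/2$ and use $\max_t\phi(t,z)\le2\phi(1/2,z)$. ∎

The ratio $j(a,b)/(\sqrt a-\sqrt b)^2$ tends to $1/4$ as $b/a\to1$. As $b/a\to0$, it tends to $\max_tt(1-2^{1-1/t})\approx0.259$.

## 5. Uncertainty quantification in the Kesten–Stigum phase

We now drop (A) and keep the signal bounded. The largest value of $h$ is $n$, and a ball of radius $(1-o(1))n$ around a random guess already covers $\theta$ with high probability. The question is when an honest ball can be smaller.

### 5.1 The semi-random model

**Theorem 5.1.** *Suppose that $q<p\le\min(5q,1/2)$ and*
$$\limsup_n\frac{n(p-q)^2}{2q(1-q)}<4.$$
*Let $B(\check\theta,\check r)$ be any data-dependent balls that are honest over $\mathcal S$ at levels $1-\alpha_n\to1$. Then there is $c_0>0$ such that, for every $\varepsilon>0$,*
$$\liminf_n\bar P_{p,q}\big(\check r\ge(1-\varepsilon)n\big)\ge c_0 .$$

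The proof hides one bi-section in the baseline graph and another in the observed graph. It uses the second moment method of Mossel et al. (2015) and Banks et al. (2016).

*Proof.* Put $\rho=(p+q)/2$, $\Delta=(p-q)/4$ and $\chi=\Delta^2/(q(1-q))$. By assumption, $\limsup N\chi<1$. Let $\sigma,\theta$ be independent uniform bi-sections. Given them, let $G$ and $X$ each have independent edges, with respective probabilities
$$\rho+\Delta\sigma_i\sigma_j\qquad\text{and}\qquad\rho+2\Delta\sigma_i\sigma_j+\Delta\theta_i\theta_j .$$
The difference is zero or has the sign of $\theta_i\theta_j$. We can therefore couple the graphs so that $X\succeq_\theta G$.

The graph $G$ is independent of $\theta$. Its likelihood ratio with respect to the Erdős–Rényi law with parameter $\rho$ has second moment
$$\mathbb E\prod_{i<j}\Big(1+\frac{\Delta^2\sigma_i\sigma_j\sigma_i'\sigma_j'}{\rho(1-\rho)}\Big)\le\mathbb Ee^{\chi(\sigma\cdot\sigma')^2/2}\le K.$$
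Here $\sigma'$ is an independent copy of $\sigma$, and $K$ is a constant by (A.2). Honesty says that $g\mapsto\max_{x\succeq_\theta g}P(\theta\notin B(\check\theta,\check r)\mid X=x)$ has Erdős–Rényi mean at most $\alpha_n$. By Cauchy–Schwarz, the ball computed from our $X$ misses $\theta$ with probability at most $\sqrt{K\alpha_n}\to0$.

Now condition on $\sigma$. Let $L_\theta$ be the likelihood ratio of $X$ with respect to $P_{\sigma,p,q}$, let $L$ be its average over $\theta$, and write $\mathbb E_0$ for expectation under $P_{\sigma,p,q}$. There are numbers $0\le\chi_2\le\chi_1\le\chi$ such that
$$\mathbb E_0L_\theta L_{\theta'}=\prod_{i<j}\big(1+(\chi_1-\chi_2\sigma_i\sigma_j)\theta_i\theta_j\theta_i'\theta_j'\big)\le e^{\chi(\theta\cdot\theta')^2/2}.$$
In particular, $\mathbb E_0L^2\le K$.

Let $\theta',\theta''$ be independent draws from the conditional law of $\theta$ given $(X,\sigma)$. Split according to whether $L\le\delta$. By (A.2), for all $\delta,\epsilon>0$,
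$$P(|\theta'\cdot\theta''|>\epsilon N)\le\delta+\delta^{-1}o(1).$$
Thus $\mathbb E\big\|\mathbb E[\theta\theta^{\mathsf T}\mid X,\sigma]\big\|_{\mathrm F}^2=\mathbb E(\theta'\cdot\theta'')^2=o(N^2)$. It follows that $\mathbb E(\check\theta\cdot\theta)^2=o(N^2)$, so $h(\check\theta,\theta)/n\to1$ in probability.

Coverage now forces $\check r\ge(1-\varepsilon)n$ with high probability. By Cauchy–Schwarz, this event has probability at least $(1-o(1))/K$ under $\bar P_{p,q}$. ∎

### 5.2 Independent edges

Under independence, the error of any estimator can be certified throughout the region (1), after holding out an arbitrarily small fraction of the edges.

**Theorem 5.2.** *Fix $0<\delta<1$. Obtain $X^\circ$ from $X$ by deleting each edge independently with probability $\delta$. Let $\check\theta=\check\theta(X^\circ)$ be any sign vector. There is a data-dependent radius $\check r$ with the following properties.*

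1. *For every fixed $M$, $P(h(\check\theta,\theta)\le\check r)\to1$, uniformly over $\theta$ and all laws in $\mathcal I_\theta$ with $\max P_{ij}\le M/n$.*
2. *Suppose that $X\sim P_{\theta,a/n,b/n}$, with $a>b$ satisfying (1), and that $h(\check\theta,\theta)/n$ is bounded away from $1$ with high probability. Then $\check r=h(\check\theta,\theta)+o_P(n)$.*

Estimators as in 2 exist when $(1-\delta)(a-b)^2>a+b$ (Bordenave et al., 2018). Both theorems of this section apply, for example, to $(a,b)=(15,8)$. The proof uses tree counts to find an eigenvector of $P=(P_{ij})$, in the spirit of Abbe et al. (2023). It uses cycle counts, as in Mossel et al. (2015), to exclude competing eigenvalues.

*Proof.* In this proof, inner products and norms of vectors are normalized by $\langle f,g\rangle=N^{-1}\sum f_ig_i$. Let $f$ be $\check\theta$ minus its mean, and consider
$$d=\langle\mathbf1,P\mathbf1\rangle,\quad d_2=\|P\mathbf1\|^2,\quad m_j=\langle f,P^jf\rangle\ \ (1\le j\le4),\quad m_*=\langle\mathbf1,(Pf)^4\rangle .$$

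*Step 1: estimates.* Each quantity is $N^{-1}$ times a weighted sum over maps of a tree with at most four edges into $V$. Estimate it by keeping only injective maps and replacing $P$ by $(X-X^\circ)/\delta$.

Given $X^\circ$, the entries of $X-X^\circ$ are independent. Their means are $\delta P_{ij}(1+O(1/n))$, except on the edges of $X^\circ$, which number $O(n)$ with high probability. The conditional bias is therefore $O(1/n)$. Two copies of a tree that share an edge have a connected union, so the conditional variance is also $O(1/n)$. All estimates are thus within $n^{-1/3}$ of their targets with high probability.

Let $k=2\lceil\log\log\log n\rceil$ and $t_k=\operatorname{tr}P^k$. Let $Y$ be $2k$ times the number of $k$-cycles in $X$. Closed walks that repeat a vertex contribute $o(1)$ to $t_k$, so $\mathbb EY=t_k+o(1)$. Two distinct cycles sharing an edge have a union with more edges than vertices, so $\operatorname{Var}Y\le2kt_k+o(1)$. Hence, with high probability,
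$$|Y-t_k|\le k\sqrt{1+t_k}. \tag{19}$$

*Step 2: the radius.* Put $\hat\mu=\hat m_3/\hat m_2$. *Accept* if all of the following hold:
$$|\hat d_2-\hat d^2|,\quad|\hat m_2\hat m_4-\hat m_3^2|,\quad|\hat m_*-\hat m_2^2|\ \le\ n^{-1/4},\qquad\hat m_2\ge1/\log n,$$
$$\hat\mu>0,\qquad\hat\mu^k\ge k^3(1+\hat d^{\,k/2}),\qquad Y\le\hat d^{\,k}+\tfrac54\hat\mu^k .$$
On acceptance, put $\check r=n(1-|\hat m_1|/\sqrt{\hat m_2})+n/\log n$. Otherwise put $\check r=n$.

*Step 3: coverage.* Suppose that we accept and that the estimates of Step 1 hold. Write $\approx$ for equality up to $O(n^{-c'})$, for some $c'>0$. Put $\sigma=Pf/\sqrt{m_2}$ and $\mu=m_3/m_2$. The first three conditions give, in norm,
$$P\mathbf1\approx d\mathbf1,\qquad P\sigma\approx\mu\sigma,\qquad\sigma^2\approx\mathbf1.$$
Since $f\perp\mathbf1$, also $\langle\sigma,\mathbf1\rangle\approx0$. So $\sigma\approx\tilde\sigma$ for a bi-section $\tilde\sigma$.

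Let $P^\perp$ be the compression of $P$ to $\{\mathbf1,\tilde\sigma\}^\perp$. Then $P$ differs from the block matrix $\operatorname{diag}(d,\mu,P^\perp)$ by a matrix of rank at most four and norm $\approx0$. Hence $t_k\approx d^k+\mu^k+\operatorname{tr}(P^\perp)^k$.

The remaining conditions and (19) give $\mu\ge1$ and $t_k\le d^k+\frac32\mu^k$ for large $n$. Since $k$ is even, $\|P^\perp\|\le(2/3)^{1/k}\mu$.

For a law in $\mathcal I_\theta(\rho,\rho)$,
$$N\big(\langle\theta,P\theta\rangle-\langle\tilde\sigma,P\tilde\sigma\rangle\big)=\sum_{i\ne j}(P_{ij}-\rho)(\theta_i\theta_j-\tilde\sigma_i\tilde\sigma_j)\ge0 .$$
The spectral gap is of order at least $1/k$, so $\theta\approx\pm\sigma$. Consequently $|\langle\check\theta,\theta\rangle|=|\langle f,\theta\rangle|\approx|m_1|/\sqrt{m_2}$. On acceptance we therefore have $0\le\check r-h(\check\theta,\theta)\le2n/\log n$. This proves 1.

*Step 4: acceptance.* In the setting of 2, $P$ is within $O(1/n)$ of a rank-two matrix with eigenpairs $(a+b,\mathbf1)$ and $(a-b,\theta)$. The three identities tested in Step 2 hold up to $O(1/n)$, and $m_2$ is bounded away from zero. Also $\mu\approx a-b$ and $t_k\approx d^k+\mu^k$. By (1), $\mu^k/(1+d^{k/2})$ grows exponentially in $k$. With (19), we accept with high probability, which proves 2. ∎

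## 6. Conclusions and discussion

Changes that reinforce communities leave the optimal estimation exponent intact, but they change the optimal size of a confidence set. Theorems 4.1 and 4.2 give the new exponent exactly, and no posterior computation is needed to attain it. Theorems 4.3 and 5.2 show that the loss comes from possible dependence between edges. Unknown and unequal edge probabilities alone do not cause it.

This also limits what a credible set can say. Between the thresholds (2) and (3), the posterior of Kleijn and van Waaij (2018) concentrates on a single bi-section, which is correct if the planted model is true. The adversary of Theorem 4.1 produces graphs with the same distribution, up to relabelling, for which that bi-section misplaces at least $n^{1-j(a,b)-o(1)}$ vertices. No goodness-of-fit test that ignores vertex names can distinguish the two situations.

Several questions remain open. We treat two communities of equal size, and the sharp exponent assumes $q\asymp p$. The size bound in Theorem 4.3 restricts the heterogeneity of the edge probabilities, although its coverage statement does not. Finally, Theorem 5.1 gives only a lower bound on the signal needed for informative balls, and we do not claim that its factor four is sharp.

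## Appendix A. Conventions and standard tools

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\mathrm F}$ the Frobenius norm, and $\langle\cdot,\cdot\rangle$ the trace inner product. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Constants $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed constants in the hypotheses. We set $\operatorname{sign}0=1$.

Strassen's theorem (Strassen, 1965) concerns two laws $Q,Q'$ on a finite partially ordered set. They admit a coupling with $\zeta\preceq\zeta'$ if and only if $Q(E)\ge Q'(E)$ for every down-set $E$.

The data processing inequality implies that, for laws $Q^*,Q$ and any event $A$,
$$Q^*(A)\log\frac1{Q(A)}\le\mathrm{KL}(Q^*\,\|\,Q)+\log2. \tag{A.1}$$

For independent uniform balanced sign vectors, $P(\theta\cdot\theta'=4k-2n)=\binom nk^2/\binom{2n}n$. Stirling's formula gives $P(\theta\cdot\theta'=z)\lesssim n^{-1/2}e^{-z^2/(2N)}$. If $\limsup N\chi<1$, it follows that for every $\epsilon>0$,
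$$\mathbb Ee^{\chi(\theta\cdot\theta')^2/2}=O(1),\qquad\mathbb E\big[e^{\chi(\theta\cdot\theta')^2/2};\ |\theta\cdot\theta'|>\epsilon N\big]\to0. \tag{A.2}$$

We also use Theorem 2.1 of Le et al. (2017). Let $G$ have independent edges on $N$ vertices, and put $d=N\max P_{ij}$. With probability at least $1-1/N$, the following holds. If $G'$ is obtained by deleting the edges at any set of at most $10N/d$ vertices, and $d'$ is its maximal degree, then $\|G'-\mathbb EG\|\le C(\sqrt d+\sqrt{d'})$.

**Lemma A.1.** *Assume (A), and let $G$ have independent edges with $P_{ij}\lesssim p$. With high probability, $G-\mathbb EG=R+F$ for symmetric matrices with $\|R\|\lesssim\sqrt{np}$ and $\|F\|_1\le Ne^{-I}$.*

*Proof.* Call a vertex heavy if its degree exceeds $Knp$. Since $I\lesssim np$, a large constant $K$ gives
$$\mathbb E[\deg(i);\ i\text{ heavy}]\le e^{-Knp}\,\mathbb Ee^{2\deg(i)}\le e^{-2(I+np)}.$$
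With high probability, the heavy vertices have total degree at most $Ne^{-I-np}$. In particular, there are at most $10N/d$ of them. Let $F$ consist of their edges, and apply the theorem just quoted to $G-F$. ∎
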